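\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\,|\,}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\sizes}{\boldsymbol{\mu}}
\newcommand{\W}{\mathcal{N}_\lambda}
\newcommand{\hp}{\hat p}

\title{Oracle-Optimal Priors for Microclustering\\ with Application to Entity Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian entity resolution often operates where the true partition of the records cannot be recovered, so the prior over partitions never washes out. Microclustering priors were designed for this task, but the case for them has rested on prior asymptotics and experiments. We define the oracle property: whatever the likelihood, the posterior link probabilities approach those of an oracle that knows the true number of clusters of each size, and they correctly predict the number of false links. For clusters of bounded size, we prove this property for a class of priors that includes negative binomial--Dirichlet models. No separation or identifiability condition is needed. We then prove that it fails for every prior that extends to an infinitely exchangeable partition, however that prior is tuned. This excludes the Dirichlet and Pitman--Yor processes, and also several models that exhibit the microclustering property.
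\end{abstract}

\section{Introduction}

Entity resolution asks which noisy records describe the same entity. Each entity has only a few records, so a larger database brings more competing matches but no more information about any one entity. Errors are then unavoidable unless the entities are very well separated~\cite{johndrow,steorts}, and the prior over partitions keeps its influence at every sample size. Miller et al.~\cite{miller} and Zanella et al.~\cite{zanella} proposed using priors with the microclustering property, under which the largest cluster holds a vanishing fraction of the records. Of the four models compared in~\cite{zanella}, the negative binomial--Dirichlet (NBD) model generally did best. Later work developed further priors and their asymptotics~\cite{betancourt,lee,beraha}, and Beraha and Favaro~\cite{beraha} point out that the frequentist behavior of the resulting posteriors calls for new tools. Posteriors and Bayes risks have been analyzed for particular planted matching models in which the true prior is known~\cite{fan,villani}. To our knowledge, none of this work says whether a microclustering prior links records as well as they can be linked, whether its reported error rates are correct, or whether a well-tuned classical prior would do just as well.

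We answer these three questions for clusters of bounded size. In section~\ref{sec:oracle}, we define the oracle property. In section~\ref{sec:models}, we show that one class of priors has this property and that a second class, which contains all infinitely exchangeable priors, does not. The proofs are in the appendices.

\section{The Oracle Property}
\label{sec:oracle}

By a \emph{likelihood} we mean any model of the following kind. Each entity independently draws a parameter $\theta$ from some distribution. Given $\theta$, its records are iid from a density indexed by $\theta$, with respect to a common $\sigma$-finite measure. Let $\nu_m$ be the law of $m$ records of one entity, let $\nu=\nu_1$, and let $f_m$ be the density of $\nu_m$ with respect to $\nu^{\otimes m}$. Then $f_1=1$, each $f_m$ is symmetric, and $\int f_m\,\nu(\mathrm{d}x_m)=f_{m-1}$. Given a partition $C$ of $[N]=\{1,\ldots,N\}$, the records $x=(x_1,\ldots,x_N)$ have density $\prod_{c\in C}f_{|c|}(x_c)$. For example, in~\cite{zanella} each record has $F$ independent categorical fields, and for an entity's field $l$,
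\begin{equation}
\label{eq:lik}
\theta_l\sim\textrm{Dir}(\delta\boldsymbol{\gamma}_l)\quad\textrm{and}\quad x_{il}\g\theta_l\sim\textrm{Cat}(\theta_l),
\end{equation}
where $\boldsymbol{\gamma}_l$ is a probability vector and $\delta>0$ controls the distortion. Except in theorem~\ref{thm:delta}, the likelihood is known to the analyst.

Fix $d\geq2$ and suppose that no true cluster has more than $d$ records. The \emph{profile} of $C$ is $\bn=(n_1,\ldots,n_d)$, where $n_m$ counts the clusters of size $m$. Thus $N=N(\bn)=\sum_m m\,n_m$, and there are $K=\sum_m n_m$ clusters. Under $P_{\bn}$, the partition $C$ is uniform among those with profile $\bn$ and $x$ is drawn given $C$. For a pair $b\subset[N]$, let $Y_b$ indicate that both records lie in one cluster. Define
\begin{equation*}
p_b=P_{\bn}(Y_b=1\g x),
\end{equation*}
and let $\hp_b$ be the corresponding posterior probability under the analyst's finitely exchangeable prior.

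The vector $p$ belongs to an oracle that has been told $\bn$. It is a frequentist benchmark. A procedure that ignores the order of the records has the same risk under every fixed partition with profile $\bn$, and this is its risk under $P_{\bn}$. The \emph{regret}
\begin{equation*}
\E_{\bn}\|\hp-p\|^2=\E_{\bn}\|Y-\hp\|^2-\E_{\bn}\|Y-p\|^2,
\end{equation*}
where $\|\cdot\|$ is the Euclidean norm over pairs, is therefore the excess squared error over the best such procedure. There are $O(N)$ true links, so $N$ is the natural scale. We call $\bn$ \emph{$\epsilon$-good} if
\begin{equation}
\label{eq:good}
\textrm{(a)}\ \ \E_{\bn}\|\hp-p\|^2\leq\epsilon N
\qquad\textrm{and}\qquad
\textrm{(b)}\ \ \E_{\bn}\Big|\sum_{b\in G(x)}(Y_b-\hp_b)\Big|\leq\epsilon N,
\end{equation}
where (b) must hold for every rule $G$ that selects at most $N/\epsilon$ pairs from the data. Condition (a) is optimality and condition (b) is calibration.

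Now let $K\sim\textrm{Poisson}(\Lambda)$ and let the cluster sizes be iid from a distribution $\sizes$ on $[d]$. A prior has the \emph{oracle property} if, for every $\epsilon>0$, the resulting profile is $\epsilon$-good with probability tending to one as $\Lambda\to\infty$, uniformly over $\sizes$ and over all likelihoods. The uniformity allows the number of fields, the number of categories, and the noise to vary with $\Lambda$ in any way. It therefore covers the regimes in which linkage is easy, ambiguous, or impossible.

The benchmark comes from compound decision theory~\cite{robbins,greenshtein}, where diffuse priors on the unknown proportions are known to be asymptotically optimal in simple cases~\cite{gilliland}. There, each observation arrives attached to its own decision problem. Here, the grouping of the observations is the unknown.

\section{Flat and Extendible Models for Microclustering}
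\label{sec:models}

A finitely exchangeable prior is determined by its law on profiles. Let $\be_m$ be the $m^{\textrm{th}}$ unit vector. We call a prior \emph{$A$-flat} if, given $N$, it assigns each profile $\bn\in\{0,1,\ldots\}^d$ with $N(\bn)=N$ a probability proportional to $v(\bn)>0$, where $v(\boldsymbol{0})=1$ and
\begin{equation}
\label{eq:flat}
\left|\log\frac{v(\bn+\be_m)}{v(\bn)}\right|\leq\frac{A}{n_m+1}\quad\textrm{for all $\bn$ and all $m\leq d$.}
\end{equation}
It is \emph{flat} if it is $A$-flat for some $A$. We call a prior over partitions of $[N]$ \emph{extendible} if it is the law of the restriction to $[N]$ of some exchangeable partition of $\mathbb{N}$. That partition may depend on $N$, so extendibility is much weaker than projectivity.

\subsection{The NBD Model}

The NBD model~\cite{zanella} draws $K\sim\textrm{NegBin}(a,q)$ and then $K$ iid sizes from $\sizes\sim\textrm{Dir}(\alpha\sizes^{(0)})$. As in the experiments of~\cite{zanella}, we give the negative binomial a mean and standard deviation of $N/2$, so $q=1-2/N$ and $a=1/q$. (For $N\leq2$, take $a=q=1$.) If $\sizes^{(0)}$ has support $[d]$, then this prior is flat (see appendix~\ref{app:models}). The same is true if $a=q=1$ for all $N$, which gives the ESC-D model of~\cite{betancourt} with a fixed base measure.

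\subsection{The DP, PYP, and NBNB Models}

Finite mixtures, Dirichlet process (DP) mixtures, and Pitman--Yor process (PYP) mixtures have extendible priors, for any hyperpriors and any dependence of their parameters on $N$. This includes the microclustering Ewens--Pitman model~\cite{beraha}. The negative binomial--negative binomial (NBNB) model of~\cite{zanella} is also extendible (see appendix~\ref{app:models}).

\subsection{The Oracle Property for Flat and Extendible Models}

Our main result concerns individual profiles. Let $\W=\{\bn:\lambda\leq N(\bn)\leq2\lambda\}$.

\begin{theorem}
\label{thm:main}
For every $d$, $A$, and $\epsilon>0$, there are constants $B$ and $\lambda_0$ for which the following holds for every $\lambda\geq\lambda_0$, every likelihood, and every $A$-flat prior. All profiles in $\W$ are $\epsilon$-good, apart from those in sets $\mathcal{E}_2,\ldots,\mathcal{E}_d$ such that
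\begin{itemize}
\item every $\bn\in\mathcal{E}_m$ has $n_m\geq\lambda/B$, and
\item once the other coordinates are fixed, at most $B\log\lambda$ values of $n_m$ give a member of $\mathcal{E}_m$.
\end{itemize}
Consequently, every flat prior has the oracle property.
\end{theorem}

The exceptional profiles form an $O(\lambda^{-1}\log\lambda)$ fraction of $\W$. The bound $d$ need not be attained, and the prior need not even know it.

\begin{corollary}
\label{cor:all}
For every $\alpha>0$, there is a base measure $\sizes^{(0)}$ with support $\mathbb{N}$ for which the NBD model has the oracle property for every $d$.
\end{corollary}

Extendible priors already fail on records with a single field, such as a name.

\begin{theorem}
\label{thm:lower}
Fix $d$, $\epsilon>0$, and $\delta>0$. Take the likelihood in equation~\ref{eq:lik} with $F=1$ and $\boldsymbol{\gamma}_1$ uniform on $\lceil\lambda\rceil$ categories. There is a $c_0>0$ such that, uniformly over $\bn\in\W$ with $n_2+\cdots+n_d\geq\epsilon\lambda$,
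\begin{equation*}
P_{\bn}\big(\|\hp-p\|^2\geq c_0N\textrm{ for every extendible prior}\big)\to1\quad\textrm{as }\lambda\to\infty.
\end{equation*}
\end{theorem}

The quantifier is inside the probability, so the prior may be chosen after seeing the data and the true partition. In particular, the microclustering property does not imply the oracle property. A model must give up extendibility as well as projectivity. Of the four model families compared in~\cite{zanella}, only the NBD family does so.

Two obstacles shape the proof of theorem~\ref{thm:main}. First, the profile may be impossible to learn even when many links are easy to find. Suppose each entity is a random line in a plane over a huge finite field, and its records are random points on that line. Clusters of size three are then evident, but clusters of size two look like singletons. We show that every likelihood behaves in this way: above some cutoff size the clusters can be counted, and below it they cannot be linked. Second, learning the profile approximately does not obviously suffice, because link probabilities can depend on the whole data set and we assume no decay of correlations. We instead use an exact identity. The log-loss regret for locating one true cluster is, up to a small error, the change in a divergence between two laws of $x$ when that cluster is deleted. The divergence is $O(\log\lambda)$ and the changes telescope. This step combines the cumulative-risk idea for Bayesian prediction~\cite{clarke} with the pinning idea from statistical physics~\cite{montanari,coja}. No pinned labels are given to the analyst, because revealing a cluster simply leaves a smaller instance of the same problem.

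\subsection{Application to Entity Resolution}

Equation~\ref{eq:good} has direct consequences for the usual error rates. Suppose an analyst with a flat prior declares a set $G$ of links whose posterior false discovery rate is at most $t<1$. Then $|G|\leq dN/(1-t)$, so by (b) the realized number of false links is at most $t\,|G|+o_p(N)$. Next, suppose a competing procedure, which may know $\bn$, declares a set $G$ of $O(N)$ links. Applying (b) twice shows that the $|G|$ pairs with the largest $\hp_b$ contain as many true links as $G$ does, up to $o_p(N)$. Ranking pairs by $\hp$ thus gives the best trade-off between false discoveries and false negatives, to first order.

These conclusions persist when the distortion parameter is learned along with the partition, as in~\cite{zanella}.

\begin{theorem}
\label{thm:delta}
Fix $A\geq2$, a flat prior, a compact interval in $(0,\infty)$, and a prior density for $\delta$ on this interval that is bounded away from zero. Consider the likelihoods in equation~\ref{eq:lik} with $\delta$ in the interval and $F\leq A\log\Lambda$, where each $\boldsymbol{\gamma}_l$ is known and has at least two entries, all at least $1/A$. Let $\hp$ come from the joint posterior over the partition and $\delta$, and let the oracle know both $\bn$ and $\delta$. Then the oracle property holds uniformly over these likelihoods.
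\end{theorem}

\section{Summary}

When links remain ambiguous, a prior should be judged by whether its posterior is optimal and calibrated. We showed that flat priors, including NBD models, meet both requirements for every likelihood, while no extendible prior does. Our results assume bounded true cluster sizes and a correctly specified likelihood, and they concern the exact posterior rather than any sampler. The base measure in corollary~\ref{cor:all} has very light tails; the geometric base measure of~\cite{zanella} is covered only after truncation at a fixed upper bound on the cluster sizes. We have not obtained a rate of convergence for the regret, and we do not know whether the exceptional profiles in theorem~\ref{thm:main} can occur.

\appendix

\section{Derivations for the NBD and NBNB Models}
\label{app:models}

We write $y^{(j)}$ and $(y)_j$ for rising and falling factorials.

\subsection{The NBD Model}

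By~\cite{zanella}, the joint weight of $C$ and $\sizes$ given $N$ is $\Gamma(K+a)\,q^K\prod_c|c|!\,\mu_{|c|}$ times the Dirichlet law of $\sizes$. There are $N!/\prod_m(m!^{\,n_m}n_m!)$ partitions with profile $\bn$. Integrating out $\sizes$ and writing $\alpha_m=\alpha\mu^{(0)}_m$, we can take
\begin{equation}
\label{eq:nbd}
v(\bn)=\frac{q^K\,\Gamma(K+a)}{K!}\times\frac{K!}{\alpha^{(K)}}\prod_m\frac{\alpha_m^{(n_m)}}{n_m!}.
\end{equation}
The first factor is bounded above and below by positive constants, and the second is a Dirichlet--multinomial probability. Adding $\be_m$ multiplies the second factor by $\frac{K+1}{K+\alpha}\cdot\frac{n_m+\alpha_m}{n_m+1}$. It changes $a$ and $q$ by $O(N^{-2})$, and both are $1+O(1/N)$, so it changes the logarithm of the first factor by $O(1/(K+1))$. Because $K\geq n_m$, equation~\ref{eq:flat} follows.

\subsection{The NBNB Model}

Given $N$ and its parameters, the NBNB model has $P(C)\propto a^{(K)}\beta^K\prod_c r^{(|c|)}$ for some $a,\beta,r>0$~\cite{zanella}. A mixture of $J$ components with symmetric $\textrm{Dir}(r)$ weights has $P(C)=(J)_K\prod_cr^{(|c|)}/(Jr)^{(N)}$~\cite{mfm}. Give $J$ a prior proportional to $(Jr)^{(N)}$ times the $\textrm{NegBin}(a,\beta/(1+\beta))$ mass function, whose $K^{\textrm{th}}$ factorial moment is $a^{(K)}\beta^K$. Summing over $J$ yields the NBNB law. Mixtures of extendible laws are extendible, so hyperpriors make no difference.

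\section{Proof of the Oracle Property for Flat Models}
\label{app:main}

Consider any sequence $\lambda\to\infty$, with a likelihood and an $A$-flat prior for each term. We prove the conclusion of theorem~\ref{thm:main} along a subsequence, with $B$ depending only on $d$, $A$, and $\epsilon$. This suffices, because a failure of the theorem would supply a sequence of counterexamples. The terms $O(\cdot)$ and $o(\cdot)$ may depend on the sequence, but are uniform over profiles in $\W$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(\lambda^{-\ell})$ for every $\ell$. Unlabeled integrals are with respect to powers of $\nu$, and $I(\cdot)$ is the indicator function.

Let $L_{\bn}$ be the density of $x$ under $P_{\bn}$. For $x$ of length $N$, let $M(x)=\sum_{N(\bn')=N}v(\bn')L_{\bn'}(x)$. Summing equation~\ref{eq:flat} gives $|\log v(\bn)|\leq Ad\,(1+\log2\lambda)$ when $N(\bn)\leq2\lambda$. There are at most $(2\lambda+1)^d$ such profiles. So there is a $B_0=B_0(d,A)$ such that, for all of them,
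\begin{equation}
\label{eq:dom}
L_{\bn}\leq\lambda^{B_0}M\quad\textrm{and}\quad\sum_{N(\bn')=N(\bn)}v(\bn')\leq\lambda^{B_0}.
\end{equation}
We extend $P_{\bn}$ by drawing a partition $C'$, with profile $\bn'$, from the analyst's posterior given $x$. The following is a standard prior-mass argument~\cite{schwartz}.

\begin{lemma}
\label{lem:transfer}
For any set $\mathcal{B}$, $P_{\bn}((C',x)\in\mathcal{B})\leq\lambda^{2B_0}\max_{N(\bn')=N(\bn)}P_{\bn'}((C,x)\in\mathcal{B})$.
\end{lemma}
\begin{proof}
The left side is $\int(L_{\bn}/M)\sum_{\bn'}v(\bn')\,L_{\bn'}\,P_{\bn'}((C,x)\in\mathcal{B}\g x)$. Now apply equation~\ref{eq:dom}.
\end{proof}

Define $w_j=f_j/\lambda^{j-1}$. Let $k$ be the smallest $j\in\{2,\ldots,d\}$ for which $w_j$ does not tend to zero in $\nu_j$-probability, or $k=d+1$ if there is none. After passing to a subsequence, there are a constant $\tau\in(0,1)$ and numbers $\eta=\eta_\lambda\to0$ such that
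\begin{equation}
\label{eq:cutoff}
\nu_j(w_j>\eta)\leq\eta\ \textrm{ for }2\leq j<k,\qquad\textrm{and}\qquad\nu_k(w_k\geq\tau)\geq\tau\ \textrm{ if }k\leq d.
\end{equation}
Let $Y^m_b$ indicate that the pair $b$ lies in a cluster of size $m$. Let $p^m$ and $\hp^m$ be the oracle's and the analyst's posterior means of $Y^m$. For a set $c$, let $p(c)$ and $\hp(c)$ be their posterior probabilities that $c$ is a cluster.

\begin{lemma}
\label{lem:count}
If $k\leq m\leq d$, then $n'_m=n_m+o(\lambda)$ w.o.p.
\end{lemma}

\begin{lemma}
\label{lem:small}
If $2\leq m<k$, then $\E_{\bn}\|p^m\|^2+\E_{\bn}\|\hp^m\|^2=o(\lambda)$.
\end{lemma}

Fix $\xi\in(0,1)$. An \emph{$m$-line} is the set of all $\bn\in\W$ with $n_m\geq\xi\lambda$ and prescribed values of the other coordinates. For $m\geq2$, it consists of at most $\lambda$ consecutive points.

\begin{lemma}
\label{lem:pin}
If $k\leq m\leq d$ and $\lambda$ is large, then all but $3B_0\,\xi^{-2}\log\lambda$ profiles on each $m$-line satisfy $\E_{\bn}\sum_{|c|=m}|\hp(c)-p(c)|\leq3\xi\lambda$.
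\end{lemma}

\begin{lemma}
\label{lem:var}
If $2\leq m\leq d$, then all but $2d^2/\xi$ profiles on each $m$-line satisfy
\begin{equation*}
\E_{\bn}\Big[\Big(\sum_{b\in G}(Y^m_b-p^m_b)\Big)^2\Big]\leq d^2\lambda^2\sqrt{2\xi/\epsilon}
\end{equation*}
for every rule $G$ with $|G|\leq2\lambda/\epsilon$.
\end{lemma}

We deduce the theorem from these four lemmas and then prove them.

\begin{proof}[Proof of theorem~\ref{thm:main}]
Let $\mathcal{E}_m$ consist of the exceptions in lemmas~\ref{lem:pin} and~\ref{lem:var}. These sets have the stated form with $B=(3B_0+2d^2)/\xi^2$. Take $\bn\in\W$ outside all of them.

If $m\geq k$ and $n_m<\xi\lambda$, then the bound in lemma~\ref{lem:pin} still holds, because its left side is at most $n_m+\E_{\bn}n'_m$ and lemma~\ref{lem:count} applies. Since $\|\hp^m-p^m\|^2\leq d^2\sum_{|c|=m}|\hp(c)-p(c)|$, we get $\E_{\bn}\|\hp^m-p^m\|^2\leq3d^2\xi\lambda$ for all $m\geq k$. Lemma~\ref{lem:small} gives the same bound for $m<k$. Hence $\E_{\bn}\|\hp-p\|^2\leq3d^4\xi\lambda$.

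If $n_m<\xi\lambda$, then $|\sum_{b\in G}(Y^m_b-p^m_b)|\leq d^2\xi\lambda$. Otherwise lemma~\ref{lem:var} applies. Via Cauchy--Schwarz,
\begin{equation*}
\E_{\bn}\Big|\sum_{b\in G}(Y_b-\hp_b)\Big|\leq\Big(d^3\xi+d^2(2\xi/\epsilon)^{1/4}+d^2(6\xi/\epsilon)^{1/2}\Big)\lambda.
\end{equation*}
So $\bn$ is $\epsilon$-good if $\xi=\xi(d,\epsilon)$ is small enough.

In the Poisson model, $n_1,\ldots,n_d$ are independent Poisson variables. With $\lambda=\frac23\E[N]$, Chebyshev's inequality gives $P(\bn\notin\W)=O(1/\lambda)$. No Poisson law puts mass above $t^{-1/2}$ on an integer $t\geq1$. Therefore $P(\bn\in\mathcal{E}_m)\leq B\log\lambda\,\sqrt{B/\lambda}\to0$, uniformly over $\sizes$ and the likelihood.
\end{proof}

\subsection{Deleting One Cluster}

In the next two proofs, $c^*$ is chosen uniformly from the true clusters of size $m$. Given $c^*$ and its records, the remaining clusters and records $x_{-c^*}$ follow $P_{\bn-\be_m}$.

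\begin{proof}[Proof of lemma~\ref{lem:pin}]
The set $c^*$ is uniform over the $m$-subsets of $[N]$, so its law given $x$ is
\begin{equation}
\label{eq:cavity}
\pi(c)=\frac{p(c)}{n_m}=\binom{N}{m}^{-1}f_m(x_c)\,\frac{L_{\bn-\be_m}(x_{-c})}{L_{\bn}(x)}.
\end{equation}
Define
\begin{equation}
\label{eq:hatpi}
\hat\pi(c)=\binom{N}{m}^{-1}f_m(x_c)\,\frac{M(x_{-c})}{M(x)}=\E\left[\frac{I(c\in C')}{n'_m}\,\frac{v(\bn'-\be_m)}{v(\bn')}\ \Big|\ x\right],
\end{equation}
where the integrand is zero if $n'_m=0$. The second equality follows by expanding $M(x_{-c})$ and applying equation~\ref{eq:cavity} to each $\bn'$. The ratio of weights in equation~\ref{eq:hatpi} is always at most $e^A$. For $\bn$ on an $m$-line, it is $1+O(1/\lambda)$ w.o.p., by equation~\ref{eq:flat} and lemma~\ref{lem:count}. Using lemma~\ref{lem:count} once more,
\begin{equation}
\label{eq:mass}
\E_{\bn}\sum_c\hat\pi(c)=1+O(1/\lambda)\quad\textrm{and}\quad\E_{\bn}\sum_c|n_m\hat\pi(c)-\hp(c)|=o(\lambda).
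\end{equation}

Let $D(\bn)=\E_{\bn}\log(L_{\bn}/M)$. Equation~\ref{eq:dom} and Jensen's inequality give $|D(\bn)|\leq B_0\log\lambda$ whenever $N(\bn)\leq2\lambda$. Dividing equation~\ref{eq:cavity} by equation~\ref{eq:hatpi}, we obtain the key identity
\begin{equation*}
\E_{\bn}\log\frac{\pi(c^*)}{\hat\pi(c^*)}=D(\bn-\be_m)-D(\bn).
\end{equation*}
Because $(\sqrt y-\sqrt z)^2\leq y\log(y/z)-y+z$, it follows that
\begin{equation}
\label{eq:telescope}
H(\bn):=\E_{\bn}\sum_c\Big(\sqrt{\pi(c)}-\sqrt{\hat\pi(c)}\Big)^2\leq D(\bn-\be_m)-D(\bn)+O(1/\lambda).
\end{equation}
The sum of $H$ along an $m$-line is thus at most $2B_0\log\lambda+O(1)$. So $H(\bn)\leq\xi^2$ for all but the stated number of profiles. For these profiles, Cauchy--Schwarz gives $\E_{\bn}\sum_c|\pi(c)-\hat\pi(c)|\leq(2+o(1))\,\xi$. Multiply by $n_m\leq\lambda$ and use equation~\ref{eq:mass}.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:var}]
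Let $\Psi(\bn)=\E_{\bn}\|p^m\|^2\in[0,d\lambda]$ and $\tilde p=\E_{\bn}[Y^m\g x,c^*]$. The vector $\tilde p$ equals one inside $c^*$ and zero on the other pairs that meet $c^*$. Elsewhere, it is the oracle's vector for $\bn-\be_m$ and $x_{-c^*}$. By orthogonality,
\begin{equation*}
u(\bn):=\E_{\bn}\|\tilde p-p^m\|^2=\binom m2+\Psi(\bn-\be_m)-\Psi(\bn).
\end{equation*}
The sum of $u$ along an $m$-line is at most $2d^2\lambda$, so $u(\bn)\leq\xi\lambda$ for all but $2d^2/\xi$ profiles.

Let $S=\sum_{b\in G}Y^m_b$ and $\bar S=\E_{\bn}[S\g x]$, and let $h(c)\leq d^2$ count the pairs of $G$ inside $c$. Then $S=n_m\E[h(c^*)\g C,x]$, and therefore
\begin{equation*}
\E_{\bn}[(S-\bar S)^2]=n_m\E_{\bn}[h(c^*)(S-\bar S)]=n_m\E_{\bn}\Big[h(c^*)\sum_{b\in G}(\tilde p_b-p^m_b)\Big]\leq d^2\lambda\sqrt{2\lambda\,u(\bn)/\epsilon}.\qedhere
\end{equation*}
\end{proof}

\subsection{Two Supporting Results}

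Call a tuple of record values \emph{plain} if each sub-tuple of length $j$, for $2\leq j<k$, has $w_j\leq\eta$. By equation~\ref{eq:cutoff}, a true cluster is plain with probability $1-O(\eta)$. Define
\begin{equation*}
g_j=w_j\,I(\textrm{plain})\ \textrm{ for }2\leq j<k,\qquad g_k=\tau\,I(w_k\geq\tau)\,I(\textrm{plain})\ \textrm{ if }k\leq d.
\end{equation*}
In both cases, $g_j\leq\min(1,w_j)\,I(\textrm{plain})$. In the next two lemmas, $C$ is any fixed partition with profile in $\W$. Deriving concentration from bounds on extensions is in the spirit of~\cite{kimvu}.

\begin{lemma}
\label{lem:extend}
Let $Q$ be a union of clusters and let $S\subset Q$ be nonempty. Then
\begin{equation*}
\sum_{T:\,|T|=j,\ T\cap Q=S}\E[g_j(x_T)\g x_Q]=O(1).
\end{equation*}
If $j<k$ and $|S|\geq2$, then the sum is $O(\eta)$.
\end{lemma}
\begin{proof}
If $|S|=j$, then the sum is $g_j(x_S)$ and both claims are clear. Otherwise, suppose $T\setminus S$ meets exactly $r\geq1$ clusters. There are $O(\lambda^r)$ such sets $T$. Each of the $r$ parts has fewer than $k$ records, so where $x_T$ is plain, the density of $x_{T\setminus S}$ is at most $\lambda^{j-|S|-r}$. Integrating $w_j$ over $x_{T\setminus S}$ gives $\lambda^{|S|-j}w_{|S|}(x_S)$. Each term is therefore at most $\lambda^{-r}w_{|S|}(x_S)\,I(x_S\textrm{ plain})$. This equals $\lambda^{-r}$ if $|S|=1$, and is at most $\eta\lambda^{-r}$ if $|S|\geq2$.
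\end{proof}

\begin{lemma}
\label{lem:conc}
Fix $r$. Let $U=\sum\phi_{T_1,\ldots,T_r}$, where the sum is over sequences of $j$-subsets of $[N]$ with a common element. Suppose each term depends only on the records in $T_1\cup\cdots\cup T_r$ and satisfies $0\leq\phi_{T_1,\ldots,T_r}\leq O(1)\prod_ig_j(x_{T_i})$. Then $\E[U]=O(\lambda)$, and $|U-\E[U]|\leq\lambda^{2/3}$ w.o.p.
\end{lemma}
\begin{proof}
For a cluster $c$, let $U_c$ be the sum of the terms in which some $T_i$ meets $c$. Fix an integer $\ell\geq2$. Expand $U_c^\ell$, and within each of its $\ell$ factors list first a set that meets $c$. This bounds $U_c^\ell$ by a constant times the sum of $\prod_{i\leq\ell r}g_j(x_{T_i})$ over sequences in which each set meets $c$ or an earlier set. Take expectations and sum out the sets from last to first. At each step, apply lemma~\ref{lem:extend}, with $Q$ the union of $c$ and the clusters met by the earlier sets. This $Q$ has bounded size, so there are boundedly many choices of $S$. Hence $\E[U_c^\ell]=O(1)$, and in particular $\E[U]\leq\sum_c\E[U_c]=O(\lambda)$.

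Now reveal the records one cluster at a time. Because $U-U_c$ does not depend on $x_c$, the martingale difference $\Delta_c$ of $U$ satisfies $\|\Delta_c\|_{L^\ell}\leq2\|U_c\|_{L^\ell}$. Burkholder's inequality~\cite{burkholder}, in the form $\|\sum_c\Delta_c\|_{L^\ell}^2\leq O_\ell(1)\sum_c\|\Delta_c\|^2_{L^\ell}$, gives $\|U-\E[U]\|_{L^\ell}=O(\sqrt\lambda)$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Sizes Above and Below the Cutoff}

\begin{proof}[Proof of lemma~\ref{lem:count}]
For $k\leq m\leq d$, define
\begin{equation*}
\psi_m(y_1,\ldots,y_m)=I(y\textrm{ plain})\prod_{i=k}^m\tau\,I\big(w_k(y_1,\ldots,y_{k-1},y_i)\geq\tau\big).
\end{equation*}
Let $U_m$ be the sum of $\psi_m$ over ordered $m$-tuples of distinct records. Lemma~\ref{lem:conc} applies to $U_m$, with $j=k$ and $r=m-k+1$. By lemma~\ref{lem:transfer}, w.o.p.\ $U_m(x)$ is within $\lambda^{2/3}$ of both $\E_{\bn}[U_m]$ and $\E_{\bn'}[U_m]$. It remains to recover $n_k,\ldots,n_d$ from these means.

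Let $s_j(\bn)=\sum_i(i)_j\,n_i$, so that $s_1=N$ and $s_j=O(\lambda)$. For a partition $\sigma$ of $[m]$, put $J_\sigma=\lambda^{m-1}\int\psi_m(y)\prod_{S\in\sigma}w_{|S|}(y_S)$. There are $\prod_{S\in\sigma}s_{|S|}+O(\lambda^{|\sigma|-1})$ tuples on which $C$ induces $\sigma$, and each contributes $\lambda^{1-|\sigma|}J_\sigma$ to the mean. Thus
\begin{equation}
\label{eq:mean}
\frac{\E_{\bn}[U_m]}{\lambda}=\sum_\sigma J_\sigma\Big(\prod_{S\in\sigma}\frac{s_{|S|}(\bn)}{\lambda}+O(1/\lambda)\Big).
\end{equation}
The coefficients $J_\sigma\geq0$ do not depend on $\bn$, and they have three properties. First, $J_\sigma=O(1)$. To see this, apply equation~\ref{eq:mean} and lemma~\ref{lem:conc} to $\lceil\lambda/d\rceil$ clusters of size $d$, for which every $s_j\geq\lambda$. Second, $J_\sigma=O(\eta)$ if $\sigma$ has a part $S$ with $2\leq|S|<k$. Indeed, plainness gives $J_\sigma\leq\eta J_{\sigma'}$, where $\sigma'$ splits $S$ into singletons. Third, the one-part partition has $J_{\{[m]\}}=\int\psi_m\,\mathrm{d}\nu_m\geq\tau^{2(m-k+1)}-O(\eta)$. This follows from equation~\ref{eq:cutoff} and Jensen's inequality, because $y_k,\ldots,y_m$ are iid given $\theta$ and $y_1,\ldots,y_{k-1}$.

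So, up to $o(1)$, the right side of equation~\ref{eq:mean} is $s_m/\lambda$ times a coefficient bounded away from zero, plus a polynomial with bounded coefficients in $s_1/\lambda,s_k/\lambda,\ldots,s_{m-1}/\lambda$. Since $s_1(\bn')=s_1(\bn)$, upward induction gives $s_m(\bn')=s_m(\bn)+o(\lambda)$ for $k\leq m\leq d$. Since $s_m=m!\,n_m+\sum_{i>m}(i)_m\,n_i$, downward induction from $m=d$ gives the lemma.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:small}]
Fix $\zeta>0$, and let $G$ be any rule that selects at most $d\lambda/\zeta$ pairs. Say that a set is \emph{hit} if it contains a pair in $G(x)$. We claim that, uniformly over $G$ and $\bn$,
\begin{equation}
\label{eq:claim}
\textrm{w.o.p., at most $\zeta\lambda$ true clusters of size $m$ are hit.}
\end{equation}
To deduce the lemma, take $G=\{b:\hp^m_b>\zeta\}$. This is allowed because $\sum_b\hp^m_b\leq d\lambda$. By lemma~\ref{lem:transfer}, the claim also holds for the clusters of $C'$. Hence $\E_{\bn}\sum_{b\in G}\hp^m_b\leq d^2\zeta\lambda+o(1)$, and $\E_{\bn}\|\hp^m\|^2\leq(d+d^2)\,\zeta\lambda+o(1)$. The same argument, applied to $C$ itself, bounds $\E_{\bn}\|p^m\|^2$. Finally, $\zeta$ is arbitrary.

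To prove the claim, let $T$ range over the $m$-subsets of $[N]$, and put $R_b=\sum_{T\supset b}g_m(x_T)$. Lemma~\ref{lem:conc} applies to $\sum_Tg_m(x_T)$ and to $\sum_bR_b^2$. The second part of lemma~\ref{lem:extend} gives $\E\sum_bR_b^2\leq O(\eta)\,\E\sum_Tg_m(x_T)=o(\lambda)$. So w.o.p.\ $x$ lies in a set $\mathcal{X}$ on which
\begin{equation*}
\sum_Tg_m(x_T)\leq B_1\lambda\quad\textrm{and}\quad\sum_{T\textrm{ hit}}g_m(x_T)\leq\Big(|G|\sum_bR_b^2\Big)^{1/2}=o(\lambda),
\end{equation*}
for a constant $B_1$. By Hoeffding's inequality, w.o.p.\ at most $\zeta\lambda/2$ true clusters are not plain.

Condition on the indices and records of all clusters other than the plain clusters of size $m$. What remains is a uniform partition of $tm$ known indices into $t\leq\lambda$ clusters of size $m$. These clusters are independent, with densities at most $2\lambda^{m-1}g_m$. Because $(tm)!\geq t!^{\,m}$, the joint density of this partition and its records is at most
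\begin{equation*}
\frac{m!^{\,t}\,t!}{(tm)!}\,(2\lambda^{m-1})^t\prod_cg_m(x_c)\leq(2\,m!)^t\Big(\frac{\lambda^t}{t!}\Big)^{m-1}\prod_cg_m(x_c)\leq e^{B_2\lambda}\prod_cg_m(x_c),
\end{equation*}
for a constant $B_2$. Let $z>1$ be a constant. For $x\in\mathcal{X}$, the sum of $\prod_cg_m(x_c)$ over the partitions with at least $\zeta\lambda/2$ hit clusters is at most
\begin{equation*}
z^{-\zeta\lambda/2}\prod_T\big(1+z^{I(T\textrm{ hit})}g_m(x_T)\big)\leq z^{-\zeta\lambda/2}\,e^{B_1\lambda+o(\lambda)}.
\end{equation*}
Choose $z$ with $\frac\zeta2\log z>B_1+B_2+1$, and integrate against the probability measure $\nu^{\otimes tm}$. The probability that $x\in\mathcal{X}$ and at least $\zeta\lambda/2$ plain clusters of size $m$ are hit is then at most $e^{-\lambda}$ for large $\lambda$. This proves the claim.
\end{proof}

All of the lemmas used for theorem~\ref{thm:main} are now established.

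\subsection{A Base Measure with Full Support}

\begin{proof}[Proof of corollary~\ref{cor:all}]
Suppose the prior allows sizes up to $d'$, while the true sizes are at most $d<d'$. The proof above then uses $m$-lines and equation~\ref{eq:flat} only for $m\leq d$. Apart from that, it uses the prior only through equation~\ref{eq:dom}, and only for $\bn$ supported on $[d]$.

Write $t_j=\sum_{m\geq j}\mu^{(0)}_m$. We will ensure that $0<t_{j+1}\leq t_j/2$, so that $\alpha t_m/2\leq\alpha_m\leq\alpha$. For the weights in equation~\ref{eq:nbd}, restricted to sizes at most $d'$, the constants in the conditions just listed then depend only on $\alpha$, $d'$, and $t_1,\ldots,t_d$. Start with $t_1=1$ and $\Lambda_1=0$. Given $t_1,\ldots,t_{d'-1}$, we can therefore choose $\Lambda_{d'}>\Lambda_{d'-1}+1$ such that, for all $d<d'$ and $\Lambda\geq\Lambda_{d'}$, the restricted prior makes the profile $(1/d')$-good with probability at least $1-1/d'$. We then set $t_{d'}=\min(t_{d'-1}/2,\,e^{-\Lambda_{d'}})$.

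Now fix $d$, let $\lambda=\frac23\E[N]$, and suppose $\Lambda_{d'}\leq\Lambda<\Lambda_{d'+1}$ with $d'>d$. By equation~\ref{eq:nbd}, the profiles of $N$ records that have a cluster larger than $d'$ have total weight $O(N^2t_{d'+1})$. For a true profile $\bn\in\W$, the calculation in lemma~\ref{lem:transfer} bounds their expected posterior mass by $O(N^2t_{d'+1})/v(\bn)\leq\Lambda^{O(1)}e^{-\Lambda}$, with constants that do not depend on $d'$. Restoring them changes $\hp$ by $o(1)$ in expected $\ell_1$ norm.
\end{proof}

\section{Proof of the Lower Bound for Extendible Models}

Extendible priors favor unequal cluster sizes. Lee and Sang~\cite{lee} studied this tendency for Gibbs partitions. The form we need is a case of Muirhead's inequality.

\begin{lemma}
\label{lem:switch}
Under an extendible law, the probability of a partition does not decrease if two part sizes $(i,j)$ are replaced by $(i+j-1,1)$.
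\end{lemma}
\begin{proof}
We may assume $i,j\geq2$. By Kingman's theorem~\cite{kingman}, the law is a mixture of paintboxes. In a paintbox, each element independently joins atom $l$ with probability $\pi_l$, and is otherwise a singleton. Fix the paintbox and the atoms used by the other parts. The two parts contribute $\sum\pi_l^i\pi_{l'}^j$ before the change and at least $\sum\pi_l^{i+j-1}\pi_{l'}$ after it, where both sums are over distinct unused atoms $l,l'$. The second sum exceeds the first by $\sum_{l<l'}\pi_l\pi_{l'}(\pi_l^{i-1}-\pi_{l'}^{i-1})(\pi_l^{j-1}-\pi_{l'}^{j-1})\geq0$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:lower}]
Let $V=\lceil\lambda\rceil$. By the P\'olya urn representation, we can generate the records by splitting each cluster into \emph{tables} with a Chinese restaurant process $\textrm{CRP}(\delta)$, and giving each table an independent uniform category. If the prior on clusters is extendible, then so is the prior on the partition $\mathcal{T}$ into tables. Call a maximal set of records with the same value a \emph{cell}. The posterior of $\mathcal{T}$ is proportional to $P(\mathcal{T})\,V^{-|\mathcal{T}|}$ on the partitions that refine the cells. Given $x$ and the clusters, the tables within the intersection of a cluster and a cell follow $\textrm{CRP}(\delta/V)$. So a pair $b$ inside a cell shares a table with posterior probability $\hp_b/(1+\delta/V)$.

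We first describe typical data. Choose $m\geq2$ with $n_m\geq\epsilon\lambda/d$, and let $\varrho>0$ be the probability that a cluster of size $m$ forms one table. For fixed $j$, count the cells that are unions of exactly $j$ true clusters of size $m$. The mean of this count is at least $V\binom{n_m}{j}(\varrho/V)^j(1-d/V)^{2\lambda}\geq2\beta_j\lambda$, for a constant $\beta_j>0$. Changing one cluster's records changes the count by at most $2d$. By the bounded differences inequality, the count is at least $\beta_j\lambda$ with probability tending to one. Let $G$ be the set of pairs inside cells of size $m$, so $|G|\leq d\lambda$. Taking $j=1$, conditioning on $x$, and using Markov's inequality, we find that $\sum_{b\in G}p_b\geq\beta_1\lambda/2$ with probability tending to one.

Put $\zeta=\beta_1/(8d)$ and $R=\lceil8d/\zeta\rceil$. Let $s=jm\geq4dR$ be a constant, to be chosen below. Fix data with $\sum_{b\in G}p_b\geq\beta_1\lambda/2$ and at least $\beta_j\lambda$ cells of size $s$, and fix any extendible prior. From now on, probabilities refer to its posterior.

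Consider a cell $Q$ of size $s$. Let $J$ count the tables in $Q$ of size at most $R$. For $2\leq u\leq m$, let $X_u$ count the tables of size $u$ in cells of size $m$. A \emph{move} breaks one of these $X_u$ tables into singletons and merges $u$ of the $J$ tables. It changes the table sizes from $(u,t_1,\ldots,t_u)$ to $(t_1+\cdots+t_u,1,\ldots,1)$ and preserves $|\mathcal{T}|$. By $u$ applications of lemma~\ref{lem:switch}, it does not decrease the posterior probability. There are $X_u\binom Ju$ moves out of a partition, and at most $2^dN\cdot s\,d^{dR}$ moves into any partition. Therefore
\begin{equation}
\label{eq:moves}
\E\Big[X_u\binom Ju\Big]\leq2^{d+1}d^{dR}\,s\lambda.
\end{equation}
Let $\mathcal{A}$ be the event that at least $\beta_1\lambda/8$ pairs of $G$ share a table. On $\mathcal{A}$, some $X_u$ is at least $\beta_1\lambda/(8d^3)$. If $J\geq s/(2R)$, then $\binom Ju\geq s^2/(16R^2)$. So equation~\ref{eq:moves} gives $P(\mathcal{A},\,J\geq s/(2R))\leq B_3/s$, where $B_3$ depends on neither $s$ nor the prior. We choose $s$ so that $B_3/s\leq\zeta/2$. There are now two cases.

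If $P(\mathcal{A})\leq\zeta$, then $\sum_{b\in G}\hp_b\leq(1+\delta/V)(\beta_1/8+\zeta d)\,\lambda\leq\beta_1\lambda/3$ for large $\lambda$. Via Cauchy--Schwarz, $\|\hp-p\|^2\geq\beta_1^2\lambda/(36d)$.

If $P(\mathcal{A})>\zeta$, then $J<s/(2R)$ with probability at least $\zeta/2$. On that event, at least half the records of $Q$ sit at tables larger than $R$, so at least $sR/4$ pairs in $Q$ share a table. Hence $\sum_{b\subset Q}\hp_b\geq\zeta sR/8\geq sd$, whereas $\sum_{b\subset Q}p_b\leq s(d-1)/2$. Via Cauchy--Schwarz, $\sum_{b\subset Q}(\hp_b-p_b)^2\geq2$. This holds for every cell of size $s$, so $\|\hp-p\|^2\geq2\beta_j\lambda$.
\end{proof}

\section{Proof for an Unknown Distortion Parameter}

We use the following inequality of Klein and Rio~\cite[theorems 1.1 and 1.2]{kleinrio}. Let $Z$ be a sum of independent, centered Euclidean vectors of norm at most $b_0$, and let $\sigma^2$ be the largest eigenvalue of its covariance matrix. Then
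\begin{equation}
\label{eq:kr}
P\big(\big|\,\|Z\|-\E\|Z\|\,\big|\geq t\big)\leq2\exp\left(-\frac{t^2}{2\sigma^2+4b_0\E\|Z\|+3b_0t}\right).
\end{equation}

\begin{proof}[Proof of theorem~\ref{thm:delta}]
As in appendix~\ref{app:main}, we set $\lambda=\frac23\E[N]$ and argue along subsequences. A posterior draw is now a pair $(C',\delta')$, and $M$ also averages over the prior on $\delta'$. The measure $\nu$ does not depend on $\delta'$, and the Dirichlet--multinomial formula gives
\begin{equation}
\label{eq:lip}
|\log f_m^{\delta'}-\log f_m|=O(F\,|\delta'-\delta|)
\end{equation}
uniformly. Hence $L_{\bn}^{\delta'}\geq L_{\bn}/2$ when $|\delta'-\delta|\leq\lambda^{-2}$, and equation~\ref{eq:dom} holds with a larger $B_0$. So do the bound on $D$ and lemma~\ref{lem:transfer}, the latter for events involving $(C',\delta',x)$ and with a supremum over $(\bn',\delta')$. Lemma~\ref{lem:var} concerns only the oracle and is unaffected.

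Suppose first that $A^F\leq\sqrt\lambda$. Because $f_j^{\delta'}\leq A^{F(j-1)}$, equation~\ref{eq:cutoff} holds for every $\delta'$ with $k=d+1$ and $\eta=\lambda^{-1/2}$. The claim in equation~\ref{eq:claim} then holds uniformly over $\delta'$. This gives lemma~\ref{lem:small} for all $m$, and the theorem follows as before.

Otherwise, $F$ is of exact order $\log\lambda$. For each field $l$, choose a function $\varphi_l$ with mean zero and variance one under $\boldsymbol{\gamma}_l$, so that $|\varphi_l|\leq\sqrt A$. Its correlation between two records of one entity is $\rho=1/(1+\delta)$. For $r\in\{8,9\}$, let $Z$ be the vector with coordinates
\begin{equation*}
Z_S=\binom Fr^{-1/2}\sum_{i=1}^N\prod_{l\in S}\varphi_l(x_{il}),\qquad S\subset[F],\ |S|=r.
\end{equation*}
This is a sum over clusters of independent, centered, bounded vectors. The fields are independent, so its covariance matrix is $(N+s_2(\bn)\,\rho^r)/\binom Fr$ times the identity. Equation~\ref{eq:kr} gives $\textrm{Var}\,\|Z\|=O(\lambda/F^8)$. With $t=\sqrt\lambda/F^3$, it then gives $\|Z\|^2=N+s_2(\bn)\,\rho^r+O(\lambda/F^3)$ w.o.p., uniformly over $\bn$ and $\delta$. By lemma~\ref{lem:transfer}, w.o.p.
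\begin{equation}
\label{eq:rho}
s_2(\bn')\,\rho'^{\,r}=s_2(\bn)\,\rho^r+O(\lambda/F^3)\quad\textrm{for }r=8,9,
\end{equation}
where $\rho'=1/(1+\delta')$. The number of links in a partition is $s_2/2$. So if $s_2(\bn)\leq\xi\lambda$, then $Y$, $p$, and $\hp$ all have expected $\ell_1$ norm at most a fixed multiple of $\xi\lambda$, and $\bn$ is $\epsilon$-good for small $\xi$.

Now let $s_2(\bn)>\xi\lambda$, which is true on every $m$-line. Taking the ratio of the two cases of equation~\ref{eq:rho} gives $\delta'=\delta+O(F^{-3})$ w.o.p. By equation~\ref{eq:lip}, such $\delta'$ satisfy $f_m^{\delta'}/f_m=1+O(F^{-2})$. Keep $k$, plainness, and $g_j$ as defined by the true $\delta$. Replacing $\delta$ with such a $\delta'$ multiplies each term in lemma~\ref{lem:extend}, and the mean in equation~\ref{eq:mean}, by $1+o(1)$. It also preserves the probability $1-O(\eta)$ of being plain and the density bound $2\lambda^{m-1}g_m$. The proofs of lemmas~\ref{lem:count}, \ref{lem:small}, \ref{lem:extend}, and~\ref{lem:conc} therefore still apply.

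In lemma~\ref{lem:pin}, define $\hat\pi$ by the first expression in equation~\ref{eq:hatpi}. The expectation there gains a factor of $f_m(x_c)/f_m^{\delta'}(x_c)$. Uniformly over $c$, this factor is $1+O(F^{-2})$ w.o.p.\ and is always at most $\lambda^{O(1)}$. Equations~\ref{eq:mass} and~\ref{eq:telescope} thus hold with $O(F^{-2})$ in place of $O(1/\lambda)$. Consequently, any $\sqrt\lambda\log\lambda$ consecutive points of an $m$-line contain $O(\sqrt\lambda/\log\lambda)$ exceptions. With probability tending to one, the Poisson variable $n_m$ lies in the interval of this length centered at its mean. Given the other coordinates, each exception has probability at most $(\xi\lambda)^{-1/2}$. The probability of an exceptional profile therefore tends to zero, and the rest of the proof of theorem~\ref{thm:main} is unchanged.
\end{proof}

\end{document}
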